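# Randomized approximation schemes for minimum-weighted connected sensor covers with bounded sensing range and node-weighted Steiner trees on unit disk graphs

Claude

*Autonomous unpublished manuscript*

**Keywords:** Connected sensor cover; Node-weighted Steiner tree; Connected dominating set; Unit disk graph; Polynomial-time approximation scheme

**Abstract.** Given weighted sensors and a set of targets in the plane, the *minimum-weighted connected sensor cover* (**MWCSC**) problem asks for a lightest set of sensors that covers all targets and is connected in the unit disk graph. We give a randomized polynomial-time approximation scheme when the coordinates are known and the common sensing radius is at most a fixed multiple of the communication radius. Only constant ratios were known, even for unit weights. We also obtain a randomized scheme for the *node-weighted Steiner tree* (**NWST**) problem on unit disk graphs, with arbitrary nonnegative weights and arbitrary terminals. Both results follow from one reduction: if a monotone covering problem of bounded range has a $\rho$-approximation on squares of bounded size, then its connected version has a randomized $(\rho+\varepsilon)$-approximation.

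## 1. Introduction

A wireless network saves energy by keeping few of its nodes awake. These nodes must serve their surroundings, and they must be able to reach one another. Since nodes differ in cost, it is natural to seek such a set of minimum total weight.

Let $V$ be a set of $n$ points in the plane, called *sensors*, with nonnegative weights $w$. The *unit disk graph* $G$ joins two sensors when their distance is at most 1. A set of sensors is *connected* if it induces a connected subgraph. Given target points and a sensing radius $R_s$, the **MWCSC** problem seeks a lightest connected set with a sensor within distance $R_s$ of every target. If $R_s=1$ and the targets are the sensors themselves, this is the *minimum-weighted connected dominating set* (**MWCDS**) problem. If the targets are a set of terminals in $V$ and $R_s$ is small enough, it is the **NWST** problem.

The usual approach covers first and connects afterwards, so that two ratios are added. Ambühl et al. [1] obtained the first constant ratio for the **MWCDS** in this way. Zou et al. [21] gave a $(4+\varepsilon)$-approximation for the covering step. For the connecting step they gave a polynomial-time approximation scheme (PTAS) for the **NWST** with *c-local* terminals. This condition says that, when all vertex weights are at least 1, the terminals can be linked by paths of weight at most a constant $c$ each. Li and Jin [17] later found a PTAS for weighted unit disk cover. Building on it, a recent preprint [22] gives a deterministic PTAS for the **MWCDS**. Its proof uses the fact that every feasible solution passes near every vertex.

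That fact fails when only some locations need service. A solution may then contain long relay paths, and two sensors that see the same target may be far apart in $G$. For the **NWST** on unit disk graphs, constant ratios are known [20], and Kisfaludi-Bak and Marx [15] recently gave a PTAS for unit weights. Connected sensor cover was introduced by Gupta et al. [12]. For bounded $R_s\ge 1$ and unit weights, Huang, Li and Shi [14] obtained the ratio $O(R_s^2)$. To our knowledge, no PTAS was known for the **NWST** with general weights, or for connected sensor cover even with unit weights and $R_s=1$.

In this paper we show that connectivity costs only an additive $\varepsilon$ in the ratio. For every monotone covering requirement of bounded range, a $\rho$-approximation on bounded squares gives a randomized $(\rho+\varepsilon)$-approximation for the connected problem. This yields randomized PTASs for the **MWCSC** with bounded $R_s$, for the **NWST** without the c-local condition, and for several related problems. Coordinates are part of the input throughout.

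Our method builds on Le's embedding of planar metrics into graphs of treewidth $O(\log n/\varepsilon)$ [16]. From that paper we take the ideas of hitting all balls of large measure, separating along the resulting shortest-path forest, and applying the minimax principle. The embedding itself does not suffice here. Our planar model of $G$ preserves weights only up to a constant factor. Moreover, a target ties together sensors on opposite sides of a separating path. We therefore construct separators of any prescribed *Euclidean thickness* that still have few portals, and we copy the part of the solution near a separator to both sides. Only the copies pay the constant factor. Grid cells met by edges, and local solutions completed around a guessed skeleton, also appear in [22]. For earlier approximation schemes based on logarithmic width, see [7].

Section 2 states the reduction and collects basic lemmas. Section 3 constructs the separators. Section 4 gives the algorithm, its analysis and its applications.

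## 2. Preliminaries and fundamental lemmas

All coordinates and weights are rational.

### 2.1. Local covering problems

Fix a positive integer $R$. A *demand of range $R$* consists of a location $p$ in the plane and a condition on sets $D\subseteq V$. The condition depends only on the sensors of $D$ within distance $R$ of $p$, and it can be tested in polynomial time. It is also *monotone*: if $D$ satisfies it, then so does every superset of $D$.

Given finitely many demands, the *Min-Weight Connected Local Cover* (**MWCLC**) problem seeks a lightest connected set that satisfies all of them. We write $OPT$ for its optimal value.

A class of instances is *$\rho$-approximable on squares* if, for every fixed $L$, the following task can be done in polynomial time. We are given a half-open axis-parallel square of side $L$, a set $V'\subseteq V$ satisfying the demands located in this square, and arbitrary nonnegative weights on $V'$. We must find a subset of $V'$ that satisfies these demands and weighs at most $\rho$ times the minimum. No connectivity is required.

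**Theorem 2.1.** *Fix $R$, $\rho\ge1$ and $\varepsilon>0$. Suppose that a class of instances with demands of range $R$ is $\rho$-approximable on squares. Then the **MWCLC** on this class has a randomized polynomial-time algorithm that returns a feasible solution whenever one exists. With probability at least $1-2^{-n}$, its weight is at most $(\rho+\varepsilon)OPT$.*

The proof is completed in Section 4. We may assume that the empty set is infeasible and that all weights are positive. Indeed, if $OPT=0$, then some component of the zero-weight sensors is feasible, and we can test each one. Otherwise $OPT$ is at least the smallest positive weight $w_0$. Raising all zero weights to $\varepsilon w_0/n$ then increases $OPT$ by a factor of at most $1+\varepsilon$.

### 2.2. The cell graph

Divide the plane into closed squares of side $1/5$, called *cells*. Two cells are *adjacent* if they share a side. The *grid distance* of two cells is the number of such steps between them in the full grid.

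A *link* is a pair $\{u,v\}$ of sensors at distance at most 1, where $u=v$ is allowed. We also regard it as the segment $uv$. Let $H$ be the adjacency graph of the cells that are met by links. For a cell $q$ of $H$, let $\lambda(q)$ be the least weight $w(\{u,v\})$ of a link meeting $q$, and fix such a link $\mathrm{rep}(q)$.

The *trace* of a connected set $D$ is the set of cells met by links within $D$. We say that $D$ is *near* a cell $q$ if its trace contains $q$ or a cell adjacent to $q$.

**Lemma 2.2.** *If two connected sets are near the same cell, then their union is connected.*

**Proof.** The two sets contain links $uv$ and $xy$ with points $a\in uv$ and $b\in xy$ such that $|a-b|^2\le(3^2+1^2)/25=2/5$. Choose independent random points $X\in\{u,v\}$ and $Y\in\{x,y\}$ with means $a$ and $b$. Each has variance at most $1/4$, so
$$\mathbb E|X-Y|^2\le 2/5+1/4+1/4<1.$$
Hence one of $u,v$ is within distance 1 of one of $x,y$. ■

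**Lemma 2.3.** *The graph $H$ has at most $144n$ cells. The trace of a connected set $D$ is connected in $H$ and has $\lambda$-weight at most $144\,w(D)$.*

**Proof.** A cell met by a link is within distance 1 of both its ends, and a sensor is within distance 1 of at most $12^2$ cells. This gives both bounds. The links within $D$ form a connected subset of the plane, and the cells containing any one point are connected under adjacency. Hence the trace is connected. ■

### 2.3. Known tools

We use the planar separator theorem [18]. Given a planar graph with $s$ vertices and nonnegative vertex weights, one can remove $O(\sqrt s)$ vertices in polynomial time and divide the rest into two nonadjacent sides, each with at most $2/3$ of the weight.

The next lemma combines two known results; compare [16]. A *ball* is the set of vertices within a given distance of a given vertex.

**Lemma 2.4.** *Consider a family of balls in a planar graph with positive rational edge lengths. If at most $\nu$ of them are pairwise disjoint, then a set of $O(\nu)$ vertices meeting all of them can be found in polynomial time.*

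**Proof.** Bousquet et al. [4] prove that such a set exists when all edge lengths are 1, for balls of arbitrary radii. For general lengths, scale them to integers, subdivide the edges, and replace each chosen subdivision vertex by the two ends of its edge. This proves existence.

The local search of Mustafa and Ray [19] finds a hitting set of at most twice the minimum size in polynomial time, under the following condition. For any disjoint vertex sets $X,Y$, there is a planar graph on $X\cup Y$ such that every ball meeting both sets contains both ends of an edge between $X$ and $Y$.

To verify the condition, contract each tree of a shortest-path forest rooted at $X\cup Y$ to its root. Let $p\in X\cup Y$ lie in a ball with center $c$. Each vertex $u$ on a shortest path from $p$ to $c$ is at least as close to its own root as to $p$, so that root is also in the ball. Thus the roots in the ball induce a connected subgraph of the contracted graph, which gives the required edge. ■

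For partitions $\pi,\sigma$ of a set $Y$, let $\pi\sqcup\sigma$ denote their finest common coarsening.

**Lemma 2.5** (Bodlaender et al. [3]). *Given a family $\mathcal A$ of weighted partitions of $Y$, one can compute a subfamily of size at most $2^{|Y|}$ in $|\mathcal A|\,2^{O(|Y|)}$ operations with the following property. For every partition $\sigma$ of $Y$, the least weight of a member $\pi$ with $\pi\sqcup\sigma=\{Y\}$ is the same in the subfamily as in $\mathcal A$.*

## 3. Thick separators in the cell graph

In this section we fix positive integers $d$ and $k$ and put $m=k^2$. Let $U$ be a set of at least two cells of $H$. Let $B\subseteq U$ meet every component of $H[U]$, with $|B|\le m$. Let $\mu$ be a probability measure on $U$, which we call *mass*.

### 3.1. Balls of small mass

For $v,y\in U$, let $\delta(v,y)$ be the least $\lambda$-weight of a path from $v$ to $y$ in $H[U]$, *not counting the last cell $y$*. It is infinite if there is no such path. For a set $Z$ with $B\subseteq Z\subseteq U$, put
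$$\delta(v,Z)=\min_{z\in Z}\delta(v,z),\qquad \mathrm{Ball}(v)=\{y\in U:\delta(v,y)<\delta(v,Z)\}.$$
The set $\mathrm{Ball}(v)$ is disjoint from $Z$. It is empty if $v\in Z$, and it contains $v$ otherwise.

**Lemma 3.1.** *In polynomial time one can find $Z\supseteq B$ with $|Z|=O(m)$ such that $\mu(\mathrm{Ball}(v))\le2/m$ for all $v\in U$.*

**Proof.** Subdivide each edge $qq'$ of $H[U]$ by a new vertex, called a *gate* of both $q$ and $q'$. Give its edges to $q$ and $q'$ the lengths $\lambda(q)/2$ and $\lambda(q')/2$. For $y\ne v$, the distance from $v$ to the nearest gate of $y$ in this planar graph is $\delta(v,y)-\lambda(v)/2$.

Give the gate of $qq'$ the mass $\mu(q)+\mu(q')$. The total mass of the gates is at most 4. Hence at most $4m$ balls of gate mass greater than $1/m$ are pairwise disjoint. By Lemma 2.4, we find $O(m)$ vertices that meet all such balls. Let $Z$ consist of the chosen cells, both cells of each chosen gate, all cells of mass greater than $1/m$, and $B$.

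Let $v\notin Z$, so that $\mu(v)\le1/m$. Suppose that $\mathrm{Ball}(v)\setminus\{v\}$ has mass greater than $1/m$, and let $y$ maximize $\delta(v,y)$ in this set. In the subdivided graph, the ball of radius $\delta(v,y)-\lambda(v)/2$ around $v$ contains a gate of every cell in the set. It therefore contains a chosen vertex, and hence a gate of some $z\in Z$. Then $\delta(v,z)\le\delta(v,y)<\delta(v,Z)$, a contradiction. ■

Fix this set $Z$. For $v\notin Z$, let its parent be the next cell on a lightest path from $v$ to $Z$. Since $\lambda>0$, this defines a spanning forest $F$ of $H[U]$ with root set $Z$. We count every cell as its own ancestor. For $y\in U$, put
$$I_y=\{v\in U:y\in\mathrm{Ball}(v)\}.$$

**Lemma 3.2.** *If $u$ is an ancestor of $v$, then $\mathrm{Ball}(u)\subseteq\mathrm{Ball}(v)$. If $I_y$ is nonempty, then it contains $y$ and is connected in $H[U]$.*

**Proof.** If $u$ is the parent of $v$ and $y\in\mathrm{Ball}(u)$, then
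$$\delta(v,y)\le\lambda(v)+\delta(u,y)<\lambda(v)+\delta(u,Z)=\delta(v,Z).$$
This proves the first statement. Next let $v\in I_y\setminus\{y\}$, and let $u$ follow $v$ on a lightest path to $y$. Then
$$\delta(u,y)=\delta(v,y)-\lambda(v)<\delta(v,Z)-\lambda(v)\le\delta(u,Z).$$
Thus $u\in I_y$, and by induction the whole path lies in $I_y$. ■

### 3.2. Cutting the forest

A tree of $F$ may have large mass. We now cut the trees into few parts, so that even the union of all balls over one part has small mass.

Divide each cell into four equal squares, called *quarters*, each carrying a fourth of its mass. The quarters lie in a finer grid. The *cells of* a set of quarters are the cells that contain at least one of them.

**Lemma 3.3.** *In polynomial time one can partition the quarters of $U$ into $O(m)$ parts, each connected in the finer grid, such that for every part:*

1. *its cells lie in one tree of $F$;*
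2. *the union of $\mathrm{Ball}(v)$ over its cells $v$ has mass at most $18/m$.*

**Proof.** Add fewer than $|Z|$ edges to $F$ to obtain a forest $T$ with one spanning tree for each component of $H[U]$. Draw $T$ through the centers of the cells. Walking around a tree of $T$ gives a cycle in the finer grid that visits each quarter of that tree once, as in [10]. We call this cycle a *tour*. Consecutive quarters lie in one cell or in two cells adjacent in $T$, and the tour passes along each edge of the tree exactly twice.

Let $\Gamma$ consist of the tours and all edges between adjacent quarters whose cells are joined by an edge of $H[U]$ outside $T$. The added edges do not cross, and each lies outside its tour. So each component of $\Gamma$ has all its vertices on one face. Hence $\Gamma$ is outerplanar and has a tree decomposition with bags of size at most 3.

Mark all quarters of the cells incident to edges of $T\setminus F$, and at least one quarter on each tour. Then walk once around each tour, starting at a mark. Whenever the mass accumulated since the last mark exceeds $1/m$, mark the current quarter. So far there are $O(m)$ marks.

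Root the tree decomposition, choose a bag containing each mark, and close the chosen bags under lowest common ancestors, as in [9]. This at most doubles their number, and each remaining component of the decomposition tree is adjacent to at most two chosen bags. Mark all quarters in the chosen bags, and let $M$ be the final set of marks. Then $|M|=O(m)$, and every component of $\Gamma-M$ has at most six neighbors in $M$.

A *stretch* is a maximal unmarked subpath of a tour. Its *flanks* are the marks just before and after it. Our parts are the stretches and the single marks. There are at most $2|M|$ of them. Both properties hold for a single mark. Every step along an edge of $T\setminus F$ joins two marks. Hence the cells of a stretch and of its flanks lie in one tree of $F$, which proves (1).

**Claim.** *If a cell $v$ has a quarter in a stretch and a quarter outside it, then $v$ is an ancestor of the cell of a flank.*

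If the two flanks coincide, this flank is the only quarter of the tour outside the stretch, and the claim is clear. Otherwise the flanks divide the tour into two arcs. Each arc gives a walk in $T$ between the two flank cells, and both walks visit $v$. Suppose that $v$ is not on the path of $T$ between these cells. Then each walk uses the edge from $v$ toward that path at least twice, although the whole tour uses it only twice. So $v$ is on the path. The path lies in one tree of $F$, so $v$ is an ancestor of one of its ends. This proves the claim.

Now let $K$ be a component of $\Gamma-M$. Each stretch has two tour edges leading to marks, and each mark has two tour edges. Hence $K$ consists of at most six stretches and has mass at most $6/m$. To prove (2), we bound the mass of all $y$ such that $I_y$ contains a cell of $K$.

First consider those $y$ for which $I_y$ contains the cell of a marked neighbor of $K$. They lie in six balls, so their mass is at most $12/m$.

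Consider any other such $y$, and let $v\in I_y$ have a quarter in $K$. By Lemma 3.2, the set $I_y$ contains all descendants of $v$. The claim then shows that all four quarters of $v$ lie in $K$. If $v'\in I_y$ is adjacent to $v$, then some quarter of $v'$ is adjacent in $\Gamma$ to a quarter of $v$. This quarter of $v'$ is not marked, so it lies in $K$. Since $I_y$ is connected and contains $y$, all quarters of $y$ lie in $K$. These $y$ have mass at most $6/m$, and (2) follows. ■

### 3.3. Separating close parts

Two parts may be close in the plane while other parts pass between them, so the closeness relation need not be planar. It still has small separators.

**Lemma 3.4.** *Let $\mathcal Q$ be a family of $s$ pairwise disjoint finite connected sets of squares in a grid, with nonnegative weights. For an integer $a\ge1$, call two sets close if they contain squares at grid distance at most $a$. In polynomial time one can remove $O(a^{7/2}\sqrt s)$ sets and divide the rest into two sides, each with at most $2/3$ of the weight, so that no sets on different sides are close.*

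**Proof.** Let $g=O(a^2)$ be the number of squares within distance $2a$ of a square. For each close pair, fix a shortest grid path between its two sets.

We first count the close pairs by the sampling method of Clarkson and Shor [6]. Sample each set independently with probability $1/g$. Keep a close pair if both its sets are sampled and no other set within distance $a$ of its path is sampled. At most $g$ sets are that near to the path, so the pair is kept with probability at least $g^{-2}(1-1/g)^g\ge1/(4g^2)$.

The interior of a kept path avoids all sampled sets. Paths of different kept pairs are disjoint, since otherwise both sets of the second pair would be within distance $a$ of the first path. Thus the sampled sets and kept pairs form a simple minor of the grid. The expected number of kept pairs is therefore at most $3s/g$, so there are at most $12gs$ close pairs.

Let $Y$ be the set of squares on all the fixed paths. Then $|Y|=O(a^3s)$. Divide each $Q\in\mathcal Q$ into connected subsets containing exactly one square of $Y$ each, or leave it whole if it misses $Y$. Contract these subsets in the subgraph of the grid induced by $Y\cup\bigcup\mathcal Q$. The result is a planar graph with at most $|Y|+s$ vertices.

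Let the *region* of $Q$ consist of the vertices that meet $Q$ or the path of a close pair containing $Q$. Regions are connected, and close sets have intersecting regions. Each vertex contains at most one square of $Y$, so it lies in at most $g+1$ regions.

Put the weight of each set on one vertex of its region and apply the planar separator theorem. Remove the sets whose regions meet the separator. There are $O(g\sqrt{a^3s})$ of them. Every other region lies entirely on one side, and we assign its set to that side. ■

### 3.4. Random splits

Let $W\subseteq U$ be a set that we wish to balance, and let $C=O(d^{7/2})$ be a sufficiently large integer depending only on $d$. A *split* is a partition $U=A_1\cup S\cup A_2$, together with a set $\Pi\subseteq S$ of *portals* and a *zone* $N\subseteq U\setminus(B\cup\Pi)$, with the following properties.

- **(S1)** Every cell of $A_1$ has grid distance greater than $d$ from every cell of $A_2$. Also $|A_i\cap W|\le\frac23|W|$ for $i=1,2$.
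- **(S2)** $|\Pi|\le Ck$ and $S\subseteq N\cup\Pi$.
- **(S3)** Every $v\in S\setminus\Pi$ has a path to a portal whose other cells lie in $N$ and have total $\lambda$-weight at most $\min_{y\in U\setminus N}\delta(v,y)$.

**Lemma 3.5.** *For every $\mu$, a split with $\mu(N)\le C/k$ can be found in polynomial time.*

**Proof.** Apply Lemma 3.4 with $a=2d+2$ to the parts of Lemma 3.3. The weight of a part is the number of its quarters that lie in cells of $W$. This removes $O(d^{7/2}k)$ parts. Let $S_0$ be the set of their cells, and let $\Pi$ be the set of roots of these cells in $F$. Put
$$S=S_0\cup\Pi,\qquad N=\bigcup_{v\in S_0}\mathrm{Ball}(v).$$

The four quarters of a cell outside $S$ lie on the same side, which defines $A_1$ and $A_2$. If two cells have grid distance at most $d$, then their quarters have distance at most $2d+2$ in the finer grid. This gives (S1).

Each removed part contributes one portal, and mass at most $18/k^2$ to $N$. This gives the bounds on $|\Pi|$ and $\mu(N)$. The zone avoids $Z\supseteq B\cup\Pi$. A cell of $S_0$ is either its own root or lies in its own ball, so (S2) holds.

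For (S3), take the path of $F$ from $v$ to its root. By Lemma 3.2, its other cells lie in $\mathrm{Ball}(v)$. Their weight is $\delta(v,Z)$, which is at most $\delta(v,y)$ for every $y\notin\mathrm{Ball}(v)$. ■

**Theorem 3.6.** *In polynomial time one can sample a split such that $|N|\le2C|U|/k$ always holds and*
$$\Pr[y\in N]\le4C/k\quad\text{for every }y\in U.$$

**Proof.** We use multiplicative weights. Start with $p(y)=1$ for all $y\in U$, and run $s=\lceil k\log_2|U|\rceil$ rounds. In each round, apply Lemma 3.5 to the average of $p/p(U)$ and the uniform measure. Then double $p$ on the resulting zone.

Each zone satisfies $|N|\le2C|U|/k$, and each round multiplies $p(U)$ by at most $1+2C/k$. If $y$ lies in $j$ of the zones, then $2^j\le|U|(1+2C/k)^s$. Hence $j\le s/k+3Cs/k\le4Cs/k$. Return one of the $s$ splits uniformly at random. ■

## 4. $(\rho+\varepsilon)$-approximation for the MWCLC

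Assume $0<\varepsilon\le1$, and let $O$ be an optimal solution. For each sensor, fix one cell containing it as its *home*. By trying all sensors, we may assume that we know the home $q_0$ of some sensor in $O$.

We assemble the solution from items. An *item* is a connected set of sensors together with a *footprint*. The footprint is a nonempty connected set of cells of $H$, and the sensor set must be near each of its cells. The *cost* of an item is the weight of its sensors.

A *wire* at a cell $q$ is an item with sensor set $\mathrm{rep}(q)$ whose footprint consists of $q$ and any of its neighbors in $H$. It costs $\lambda(q)$. All other items come from the local solutions defined next.

### 4.1. Partition and shifting

We use the shifting strategy of [13]. Put $l=\lceil5/\varepsilon\rceil$. Partition the plane into half-open squares of side $lR$, called *blocks*. Shift the partition by $(iR,jR)$, with $i,j$ independent and uniform in $\{0,\dots,l-1\}$. The *window* $b^+$ of a block $b$ is the concentric half-open square of side $(l+2)R$. We ignore blocks whose windows contain neither sensors nor demands. Then
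$$\mathbb E\sum_b w(O\cap b^+)=(1+2/l)^2\,OPT\le(1+\varepsilon)OPT.\tag{1}$$
Put $d=10(l+2)R+4$. At most $d^2$ cells meet a window, and any two of them have grid distance at most $d$.

A *skeleton* for $b$ is a set $J\subseteq V\cap b^+$ with $|J|\le338d^2$, possibly empty. Let $V'$ consist of the sensors in $b^+$ that belong to $J$ or have a neighbor in $J$. If $V'$ satisfies the demands in $b$, run the assumed $\rho$-approximation on $b$ and $V'$, with the weights on $J$ set to zero.

Make one item from each component of $G[J]$, with the trace of that component as its footprint. Add each returned sensor outside $J$ to the item of one adjacent component, leaving the footprint unchanged. The resulting set of items is an *option* for $b$. Its sensors satisfy all demands in $b$, and every cell of its footprints meets $b^+$. We compute the options for all skeletons.

**Lemma 4.1.** *One can choose an option for each block so that:*

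1. *the total cost is at most $\rho\sum_b w(O\cap b^+)$;*
2. *all footprints lie in the trace of $O$, and one of them contains $q_0$;*
3. *the intersection graph of the footprints is connected.*

**Proof.** For each pair of cells, possibly equal, that are the homes of the ends of a link within $O\cap b^+$, put one such link into $J$. A cell is within distance 1 of at most $13^2$ cells, so $|J|\le338d^2$.

Every sensor of $O\cap b^+$ shares its home with a sensor of $J$. Thus $O\cap b^+\subseteq V'$. The set $O\cap b^+$ satisfies the demands in $b$, since they have range $R$. Hence the option exists and costs at most
$$w(J)+\rho\,w((O\cap b^+)\setminus J)\le\rho\,w(O\cap b^+).$$

The footprints lie in the trace of $O$ because $J\subseteq O$. Every link within $O$ lies in some window, so some footprint contains the homes of both its ends. Every footprint contains the home of a sensor in $O$. Since $O$ is connected, (2) and (3) follow. ■

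### 4.2. The decomposition tree

Put
$$h=2\lceil\log_{6/5}(144n)\rceil,\qquad k=\lceil4608\,Ch/\varepsilon\rceil.$$
We build a random binary tree. Each node $t$ has a set $U_t$ of cells, a set of blocks, and a *boundary* $B_t\subseteq U_t$ that meets every component of $H[U_t]$. The root has the component of $H$ containing $q_0$, all the blocks, and the boundary $\{q_0\}$.

A node with $|U_t|\le12Ck$ is a leaf. At any other node, we sample a split of $U_t$ by Theorem 3.6, using fresh randomness. We take $W=U_t$ at even depth and $W=B_t$ at odd depth. For $i=1,2$, child $i$ receives the boundary
$$(B_t\cap A_i)\cup\Pi.$$
Its cells are those of the components of $H[A_i\cup S\cup N]$ that meet this boundary. A block goes to child 1 if its window meets no cell of $A_2$, and to child 2 otherwise. In the second case, its window meets no cell of $A_1$ by (S1).

**Lemma 4.2.** *Every boundary has at most $6Ck\le k^2$ cells, and the tree has height at most $h$.*

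**Proof.** We show that $|B_t|\le5Ck$ at even depth and $|B_t|\le6Ck$ at odd depth. A split at even depth adds at most $Ck$ boundary cells. After a split at odd depth, a boundary has at most $\frac23\cdot6Ck+Ck=5Ck$ cells.

Cell sets never grow. Since $k\ge24C$, a child of a node $t$ at even depth has at most
$$\tfrac23|U_t|+\tfrac{2C}{k}|U_t|+Ck\le\tfrac56|U_t|$$
cells. The height bound follows from Lemma 2.3. ■

Add one extra node above the root. It holds the *anchor*, a formal item with no sensors, cost zero and footprint $\{q_0\}$.

Two items placed at nodes $t$ and $t'$ are *joined* if their footprints share a cell that belongs to $B_s$ for every node $s$ on the tree path from $t$ to $t'$, except the highest node of that path. In particular, two items at the same node are joined whenever their footprints intersect.

A *plan* chooses an option for each block and places its items at the leaf of that block. It may also place wires at the leaves. Every footprint placed at a leaf $t$ must lie in $U_t$. The plan is *connected* if its items and the anchor form a connected graph under joining. Its cost is the sum of the costs of its items.

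**Lemma 4.3.** *The sensors of a connected plan form a feasible solution whose weight is at most the cost of the plan.*

**Proof.** Each demand is satisfied by the option of its block, and hence by the union. The footprints of two joined items share a cell. So do the footprints of two items joined to the anchor. The union is therefore connected by Lemma 2.2. ■

### 4.3. Dynamic programming

**Lemma 4.4.** *Given the options and the tree, a cheapest connected plan can be found in time $2^{O(Ck)}$ times a polynomial in their total size.*

**Proof.** Consider a partial plan on the subtree of a node $t$. An item *exposes* a cell of its footprint if this cell belongs to the boundary of every node from the item's leaf up to $t$, inclusive. We keep only partial plans in which each connected class of items exposes some cell, since no other partial plan can be connected to the anchor.

Two items that expose the same cell are joined. Hence the classes define a partition $\pi$ of the set $Y\subseteq B_t$ of exposed cells. We call $(Y,\pi)$ the *signature*.

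Items outside the subtree can be joined to items inside it only through $Y$. Fix a connected plan for which $Y$ is nonempty. Each connected class of outside items, including the class of the anchor, is attached to a nonempty subset of $Y$. Let $\sigma$ be the finest partition of $Y$ that keeps each of these subsets together. Replacing the inside by a partial plan with signature $(Y,\pi')$ gives a connected plan exactly when $\pi'\sqcup\sigma=\{Y\}$.

By Lemma 2.5, it therefore suffices to retain at most $2^{|Y|}$ partial plans for each $Y$. If $Y$ is empty, the partial plan has no items, and we retain one if it exists.

At an internal node, we combine all pairs of partial plans retained at the children. To obtain the new signature, we merge classes that share an exposed cell and then restrict to $B_t$. We discard the pair if some class is left without a cell. We then apply Lemma 2.5.

At a leaf $t$, we process its blocks and its at most $16|U_t|$ possible wires one at a time. During this process, the signature records the whole union of the footprints and its partition into classes. The same replacement argument lets us apply Lemma 2.5 after every step. At the end we restrict to $B_t$ as above.

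All signatures use at most $12Ck$ cells, which gives the time bound. At the root, we take a cheapest plan that exposes $q_0$. ■

### 4.4. Theoretical analysis

It remains to show that the options of Lemma 4.1 extend to a connected plan at small cost.

**Lemma 4.5.** *For every outcome of the tree, the options of Lemma 4.1 can be completed by wires to a connected plan. For each fixed shift, the expected cost of these wires is at most $\varepsilon\,OPT$.*

**Proof.** Place the items of these options at the root. We move all items down one level at a time, adding wires as needed. We maintain two properties: the items and the anchor are connected under joining, and every footprint at a node $t$ lies in $U_t$. Both hold initially by Lemma 4.1.

Let $X_t$ be the union of the footprints currently at $t$. *Every component of $H[X_t]$ meets $B_t$.* To see this, follow a chain of joined items from an item at $t$ to the anchor. Footprints are connected, so the chain stays in one component of $H[X_t]$ until it first leaves $t$. It leaves through a cell of $B_t$.

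*Moving down from one node.* Let $t$ be an internal node with split $(A_1,S,A_2,\Pi,N)$. The items of an option follow their block. A wire goes to child 1 if its footprint misses $A_2$, and to child 2 otherwise. By (S1), every footprint sent to child $i$ lies in $A_i\cup S$.

Consider each component $K$ of $H[X_t\cap N]$ that meets $S$. Choose $v\in K\cap S$, and take the path from $v$ to a portal $z$ given by (S3). Let $Y_K\subseteq N$ consist of $K$ and the cells of this path other than $z$.

The component of $H[X_t]$ containing $K$ meets $B_t$, which is disjoint from $N$. Thus $K$ is adjacent to some $y\in X_t\setminus N$, and $\delta(v,y)\le\lambda(K)$. By (S3),
$$\lambda(Y_K)\le2\lambda(K).$$

In *both* children, add a wire at every cell $q\in Y_K$. Its footprint consists of $q$ and the neighbors of $q$ in $Y_K\cup\{z\}$. The wires added for $K$ in one child are connected to each other, and the two copies are joined through $z$. They are also joined to an old item whose footprint contains $v$. The total cost added at $t$ is
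$$2\sum_K\lambda(Y_K)\le4\lambda(X_t\cap N).\tag{2}$$

*The two properties are preserved.* Consider two items that were joined through a cell $q$, at least one of which was at $t$.

- If only one was at $t$, then $q\in B_t$. Suppose this item moves to child $i$, so that $q\in A_i\cup S$. Since $B_t\cap S\subseteq\Pi$ by (S2), the cell $q$ is in the boundary of that child. The items remain joined.
- If both move to the same child, they remain joined.
- If they move to different children, then $q\in S$. If $q\in\Pi$, they remain joined. Otherwise $q$ lies in one of the components $K$, and the wires added for $K$ connect them.

Thus connectivity is preserved. All footprints in child $i$ lie in $A_i\cup S\cup N$. By the chain argument above, each lies in a component of this set that meets the child's boundary. Hence each lies in the child's cell set.

*The expected cost.* Let $\Phi_j=\sum_t\lambda(X_t\setminus B_t)$ after $j$ levels have been processed, where the sum is over the nodes of the binary tree. By Lemmas 2.3 and 4.1, $\Phi_0\le144\,OPT$.

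After the move from $t$, every footprint cell of child $i$ outside its boundary lies in
$$\bigl((X_t\cap A_i)\setminus B_t\bigr)\cup\bigcup_K Y_K.$$
So the potential increases by at most the cost in (2). The set $X_t$ is determined before the split at $t$ is drawn, and $N$ avoids $B_t$. By Theorem 3.6, the conditional expectation of the cost in (2) is at most $\eta\,\lambda(X_t\setminus B_t)$, where $\eta=16C/k$.

Consequently $\mathbb E\Phi_j\le(1+\eta)^j\Phi_0$. Since $\eta h\le\varepsilon/288$, the expected cost of all wires is at most
$$\sum_{j<h}\eta(1+\eta)^j\Phi_0=\bigl((1+\eta)^h-1\bigr)\Phi_0\le2\eta h\cdot144\,OPT\le\varepsilon\,OPT.\qquad■$$

**Proof of Theorem 2.1.** For each choice of $q_0$, we draw the shift and the tree, compute the options, and find a cheapest connected plan. We return the lightest solution obtained. By Lemmas 4.3 and 4.5, a feasible solution is always found when one exists.

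For the correct $q_0$, the plan of Lemma 4.5 costs at most $\rho\,OPT+\Delta$, where
$$\Delta=\rho\Bigl(\sum_b w(O\cap b^+)-OPT\Bigr)+(\text{cost of the wires})\ge0.$$
By (1) and Lemma 4.5, $\mathbb E\Delta\le(\rho+1)\varepsilon\,OPT$. By Markov's inequality, the ratio is at most $\rho+2(\rho+1)\varepsilon$ with probability at least $1/2$. Rescale $\varepsilon$ and take the best of $n$ independent runs.

Each block needs $n^{O(R^2/\varepsilon^2)}$ calls to the algorithm on squares. The tree has at most $2^{h+1}=n^{O(1)}$ nodes. Finally, $C=O((R/\varepsilon)^{7/2})$ and $k=O(C\log n/\varepsilon)$, so $2^{O(Ck)}=n^{O(R^7/\varepsilon^8)}$. The total time is polynomial for fixed $R$, $\rho$ and $\varepsilon$. ■

### 4.5. Approximation schemes for the MWCSC and the NWST

**Theorem 4.6.** *For every fixed $R$, the **MWCSC** with a common sensing radius $R_s\le R$ has a randomized PTAS.*

**Proof.** Each target is a demand of range $R$. After scaling, the problem on a square is weighted unit disk cover, for which Li and Jin [17] give a $(1+\varepsilon/2)$-approximation in polynomial time. Apply Theorem 2.1 with $\rho=1+\varepsilon/2$ and error $\varepsilon/2$. ■

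With $R_s=1$, this includes the problem of dominating any prescribed set of vertices by a lightest connected set.

**Theorem 4.7.** *The **NWST** on unit disk graphs with given coordinates has a randomized PTAS, for arbitrary terminals and nonnegative weights.*

**Proof.** At each terminal $x$, place the demand $x\in D$. The problem on a square is solved exactly by taking the terminals in it. Apply Theorem 2.1 with $\rho=1$. ■

Terminals may have weight zero, so the guarantee also holds when only the Steiner vertices are counted.

For weighted connected vertex cover, a PTAS was known under a c-local condition [8]. That condition can be dropped as well.

**Corollary 4.8.** *Minimum-weighted connected vertex cover on unit disk graphs with given coordinates has a randomized PTAS.*

**Proof.** At each sensor $v$, place the demand that $D$ contains $v$ or all neighbors of $v$. In a square of side $L$, the sensors omitted by a solution form an independent set, which has size $O(L^2+1)$. Once this set is chosen, the forced sensors are its neighbors and all other sensors in the square, and they suffice. Enumeration therefore gives $\rho=1$. ■

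Finally, suppose that each sensor has a battery that bounds its total active time. The *maximum-lifetime connected coverage* problem assigns nonnegative durations to connected sensor covers, within these bounds, so as to maximize the total duration.

**Corollary 4.9.** *For every fixed $R$, maximum-lifetime connected coverage with a common sensing radius $R_s\le R$ has a randomized PTAS.*

**Proof.** This is a packing linear program with one variable for each connected sensor cover. The Garg–Könemann method solves it within a factor $(1+\varepsilon)\alpha$ by polynomially many calls to an $\alpha$-approximation for the lightest cover [2,11]. Use Theorem 4.6, repeating each call often enough that all calls succeed with high probability. ■

## 5. Conclusion and discussion

On unit disk graphs with given coordinates, requiring connectivity adds only $\varepsilon$ to the approximation ratio of any monotone covering problem of bounded range. In particular, the covering and connecting problems studied in [21] can be solved together within $1+\varepsilon$ by a randomized algorithm, for arbitrary targets and with no locality assumption on the weights.

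Three questions remain. Our algorithm is randomized, whereas the special case of the **MWCDS** has a deterministic scheme [22]. The exponent of the running time depends on $R$, so the case of unbounded sensing range raised in [14] is not settled here. Finally, the cell graph relies on a common communication radius, and our proof does not extend to disk graphs with arbitrary radii.
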